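# A short proof of the minimax theorem of Bassanezi and Greco

Claude

*Autonomous unpublished manuscript*

Consider a function $f : X \times Y \to \overline{\mathbb{R}}$, where $X$ and $Y$ are nonempty convex sets in real separated topological vector spaces, each with its relative topology. Bassanezi and Greco [1] showed that the separate semicontinuity required in Sion's minimax theorem [9] can be weakened to semicontinuity of marginal functions, provided that the spaces are locally convex and one of the two sets is compact and finite-dimensional.

In their terminology, $f$ is *quasi-concave-convex* if all the sets $\{x : f(x,y) \ge r\}$ and $\{y : f(x,y) \le r\}$, with $r$ real, are convex. It is *marginally u.s.c./l.s.c.* if
$$\{x \in X : \inf_{y \in V} f(x,y) \ge r\} \quad\text{and}\quad \{y \in Y : \sup_{x \in U} f(x,y) \le r\}$$
are closed whenever $r$ is real and $U \subset X$, $V \subset Y$ are open. It has a *saddle value* if $\sup_X \inf_Y f = \inf_Y \sup_X f$.

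This note gives a short, self-contained proof of their theorem. The proof in [1] imports an intersection theorem of Greco [2, Theorem 2.5], proves that certain hyperplane sections of a multifunction are lower semicontinuous, and then runs an induction through those sections. Here a bisection argument replaces the imported theorem, and one choice of a set of maximal dimension replaces the sections and the induction. No minimax, fixed point, selection or separation theorem is invoked. The only result quoted is the elementary property (2) of relative interiors. A closing remark, not needed for the proof, removes the assumption of local convexity.

The reduction to multifunctions is taken from [1], as is the idea of finding a further common point by restricting to a convex neighbourhood. The Lemma below is essentially a finite-dimensional case of Greco's theorem, and its use of the connectedness of a segment is familiar from Joó [6] and Komiya [7]. Related later work treats marginally semicontinuous functions [4], constant selections [5], and the cutting and pasting of convex sets [3]. I have not been able to consult the full texts of [2]–[5], so the comparison above is with [1].

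Some use of dimension is unavoidable, as a variant of the classical game of naming the larger integer shows.

**Example.** Give $Y = [0,1]^{\mathbb{N}}$ the product topology, and let $X$ consist of its finitely supported elements. Put $\ell(y) = \sup\{k : y_k \ne 0\}$, with $\ell(0) = 0$. Let $f(x,y) = 0$ if $\ell(x) < \ell(y) < \infty$, and $f(x,y) = 1$ otherwise. On a segment, $\ell$ takes only the values it has at the endpoints, so $f$ is quasi-concave-convex. On nonempty open sets $U \subset X$ and $V \subset Y$ it takes arbitrarily large finite values, so $\inf_V f(x,\cdot) = 0$ and $\sup_U f(\cdot,y) = 1$ for all $x$ and $y$. Thus $f$ is marginally u.s.c./l.s.c. and has no saddle value, although $Y$ is compact. $\square$

**Minimax Theorem** [1]. *Suppose that $X$ and $Y$ are nonempty convex sets in real separated locally convex spaces, and that one of them is compact and finite-dimensional. If $f : X \times Y \to \overline{\mathbb{R}}$ is quasi-concave-convex and marginally u.s.c./l.s.c., then $\sup_X \inf_Y f = \inf_Y \sup_X f$.*

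We first fix some notation. A multifunction $\Omega : X \twoheadrightarrow \mathbb{R}^n$ is *lower semicontinuous* if $\{x \in X : \Omega x \cap V \ne \emptyset\}$ is open for each open $V \subset \mathbb{R}^n$. It is *concave-convex* if its values are convex and
$$\Omega x \subset \Omega x_1 \cup \Omega x_2 \quad\text{whenever } x \in [x_1,x_2] \subset X. \tag{1}$$
Condition (1) says that $\{x : y \notin \Omega x\}$ is convex for each $y$. For such an $\Omega$ and nonempty $U \subset X$, define the convex set
$$K(U) = \bigcap_{x \in U} \overline{\Omega x}.$$

A *box* in $\mathbb{R}^n$, where we always take $n \ge 1$, is a product of $n$ bounded open intervals. The interior of a convex set $C \subset \mathbb{R}^n$ relative to its affine hull is denoted by $\operatorname{ri} C$. By [8, Theorem 6.3],
$$\operatorname{ri} C \text{ is dense in } C \quad\text{and}\quad \operatorname{ri} \overline{C} \subset C. \tag{2}$$

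**Lemma.** *Let $U$ be a nonempty convex set in a real topological vector space, and let $\Omega : U \twoheadrightarrow \mathbb{R}^n$ be lower semicontinuous and concave-convex. If a box $B$ meets $\Omega x$ for all $x \in U$, then $\overline{B}$ meets $K(U)$.*

*Proof.* Write $B = B_1 \cup B_2$, where the boxes $B_1$ and $B_2$ are obtained by keeping the first and the last two thirds of a longest side of $B$. We claim that one of them still meets every $\Omega x$.

Otherwise there are $x_1, x_2 \in U$ with $\Omega x_1 \cap B_1 = \Omega x_2 \cap B_2 = \emptyset$. Let $x \in [x_1,x_2]$. By (1), the nonempty convex set $\Omega x \cap B$ misses $B_1 \cap B_2$. Being connected, it meets exactly one of $B_1$ and $B_2$. Hence the relatively open sets
$$\{x \in [x_1,x_2] : \Omega x \cap B_i \ne \emptyset\}, \qquad i = 1,2,$$
partition the segment. The first contains $x_2$ and the second contains $x_1$, which is impossible because the segment is connected.

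Repeating this step gives nested boxes whose diameters tend to zero and each of which meets every $\Omega x$. The common point of their closures lies in $\overline{B} \cap K(U)$. $\square$

**Intersection Theorem** [1]. *Let $X$ be a nonempty convex set in a real locally convex space, let $Y \subset \mathbb{R}^n$ be compact, and let $\Omega, \Delta : X \twoheadrightarrow Y$ satisfy $\emptyset \ne \Omega x \subset \Delta x$ for all $x$. Suppose that $\Omega$ is lower semicontinuous and concave-convex, and that $D(U) = \bigcap_{x \in U} \Delta x$ is closed for each nonempty open $U \subset X$. Then $\emptyset \ne K(X) \subset D(X)$.*

*Proof.* The Lemma, applied to a box containing $Y$, gives $K(X) \ne \emptyset$.

Suppose that $K(X) \not\subset D(X)$. Among the nonempty convex open sets $U \subset X$ with $K(U) \not\subset D(U)$, choose one for which the affine hull $A$ of $K(U)$ has the largest dimension. Since $D(U)$ is closed, (2) provides
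$$y_0 \in \operatorname{ri} K(U) \quad\text{and}\quad x_0 \in U \quad\text{with}\quad y_0 \notin \Delta x_0.$$
Then $\Omega x_0 \not\subset A$. Indeed, otherwise $K(U) \subset \overline{\Omega x_0} \subset A$, and so $y_0 \in \operatorname{ri} \overline{\Omega x_0} \subset \Omega x_0 \subset \Delta x_0$ by (2).

Consequently $\Omega x_0$ meets a box $B$ with $\overline{B} \cap A = \emptyset$. By lower semicontinuity and local convexity, $B$ meets $\Omega x$ for all $x$ in some convex open neighbourhood $U' \subset U$ of $x_0$. The set $K(U')$ contains $K(U)$ and, by the Lemma, a point outside $A$. It therefore has larger dimension than $K(U)$. But $y_0 \in K(U') \setminus D(U')$, contrary to the choice of $U$. $\square$

**Proof of the Minimax Theorem.** The hypotheses and the conclusion are preserved when $f$ is replaced by $(y,x) \mapsto -f(x,y)$. We may therefore take $Y$ to be the compact finite-dimensional set. Since its ambient space is separated, we may regard it as a subset of $\mathbb{R}^n$.

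For a real number $r > \sup_X \inf_Y f$, put
$$\Omega x = \{y \in Y : f(x,y) < r\}, \qquad \Delta x = \{y \in Y : f(x,y) \le r\}.$$
Then $\emptyset \ne \Omega x \subset \Delta x$. Each $\Omega x$ is convex, being the increasing union of the convex sets $\{y : f(x,y) \le s\}$, $s < r$. Condition (1) holds because the sets $\{x : f(x,y) \ge r\}$ are convex. For open $V \subset \mathbb{R}^n$ and nonempty open $U \subset X$, marginal semicontinuity says that
$$\{x : \Omega x \cap V = \emptyset\} = \{x : \inf_{y \in V \cap Y} f(x,y) \ge r\} \quad\text{and}\quad D(U) = \{y : \sup_{x \in U} f(x,y) \le r\}$$
are closed.

The Intersection Theorem now gives a point of $D(X)$, so $\inf_Y \sup_X f \le r$. As this holds for every real $r > \sup_X \inf_Y f$, we obtain $\inf_Y \sup_X f \le \sup_X \inf_Y f$. The reverse inequality holds for any function. $\square$

**Remark.** *Both theorems remain true if local convexity is dropped and the other hypotheses are kept.*

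Local convexity was used only to construct $U'$. Without it, let $U$ range over all nonempty open subsets of $X$ in the proof of the Intersection Theorem. As before, $\Omega x_0 \not\subset A$, so (2) gives a point $z \in (\operatorname{ri} \Omega x_0) \setminus A$. It suffices to find an open neighbourhood $U' \subset U$ of $x_0$ with $z \in K(U')$.

Let $L$ be the affine hull of $\Omega x_0$ and let $d = \dim L$. Choose a $d$-simplex in $\Omega x_0$ with $z$ in its relative interior. Barycentric coordinates depend continuously on the vertices, so there are open balls $V_0, \dots, V_d$ about the vertices such that every convex subset of $L$ meeting all the $V_i$ contains $z$. Take $U' = X \cap (x_0 + W)$, where $W$ is a balanced open neighbourhood of $0$ so small that $U' \subset U$ and $\Omega x$ meets all the $V_i$ for each $x \in U'$.

If $z \notin K(U')$, some open ball $V$ about $z$ misses $\Omega x_1$ for some $x_1 \in U'$. Let $x \in [x_0,x_1] \subset U'$. By (1), $\Omega x \cap V \subset L$. Hence, if the convex set $\Omega x$ meets the open set $V$, it lies entirely in $L$. Conversely, if $\Omega x \subset L$, then $z \in \Omega x \cap V$. Thus $\Omega x$ meets exactly one of the open sets $V$ and $\mathbb{R}^n \setminus L$. It meets $V$ when $x = x_0$ but not when $x = x_1$. By lower semicontinuity, this contradicts the connectedness of $[x_0,x_1]$. $\square$

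## References

[1] R. C. Bassanezi and G. H. Greco, *A minimax theorem for marginally upper/lower semicontinuous functions*, Topol. Methods Nonlinear Anal. **5** (1995), 249–253.

[2] G. H. Greco, *Minimax theorems and saddling transformations*, J. Math. Anal. Appl. **147** (1990), 180–197.

[3] G. H. Greco and C. D. Horvath, *Minimax equalities by reconstruction of polytopes*, J. Convex Anal. **7** (2000), 335–351.

[4] G. H. Greco and M. P. Moschen, *A minimax inequality for marginally semicontinuous functions*, Minimax Theory and Applications (B. Ricceri and S. Simons, eds.), Kluwer, Dordrecht, 1998.

[5] C. D. Horvath, *On the existence of constant selections*, Topology Appl. **104** (2000), 119–139.

[6] I. Joó, *A simple proof for von Neumann's minimax theorem*, Acta Sci. Math. (Szeged) **42** (1980), 91–94.

[7] H. Komiya, *Elementary proof for Sion's minimax theorem*, Kodai Math. J. **11** (1988), 5–7.

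[8] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[9] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.
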